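# The Sharp Margin for Greedy Search in High-dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy search of Yang, Lin and Li (2023) builds a discriminant rule by repeatedly adding the feature that most increases the estimated Mahalanobis distance. Their guarantee that it finds the $K$ discriminative features among $p$ requires the best remaining one to lead all irrelevant features by a margin $\gamma\gg K^2\sqrt{(\log p)/n}$. We determine the margin that is really needed, for Gaussian classes with bounded mean differences, eigenvalues and increments. When $n\gtrsim K\log p$ and the stopping threshold is suitably chosen, a margin of order $\sqrt{K/n}\,\log K$ suffices. For large $K$ and $n\gtrsim K\log^2K$, we construct a model with a margin of this same order on which the search fails with probability tending to one, however it is stopped. For large $K$, $p\ge 2K$, small $\gamma$, and bounds loose enough to admit our examples, the worst-case sample size of the search is therefore of order $K\log p+K\log^2K/\gamma^2$, while the minimax sample size is of order $K\log p$. The extra logarithm comes from a selection bias that accumulates over $\log K$ scales.

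*Key words and phrases:* chaining; forward selection; linear discriminant analysis; lower bound; selection bias; variable selection.

## 1. Introduction

In high-dimensional classification one often wants to know which features the optimal rule uses. For linear discriminant analysis (LDA), these features form the support of the slope of the Bayes rule. Cai and Liu (2011), Fan et al. (2012) and Mai et al. (2012) estimated this slope by convex optimization. Kolar and Liu (2015) showed that the last of these methods recovers a support of size $K$ from order $K\log p$ observations, up to a $\log\log n$ term, under an irrepresentable condition and a minimum signal condition. They also analyzed exhaustive search.

Yang et al. (2023) proposed a much cheaper method, the greedy search LDA (GS-LDA). Their analysis rests on a condition of a different kind. At every proper subset of the true support, the largest population increment of the Mahalanobis distance must come from a true feature, with a margin $\gamma$ over all irrelevant features. They proved exact recovery when $\gamma\gg K^2\sqrt{(\log p)/n}$. Even for a constant margin, this requires $n\gg K^4\log p$.

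Work on greedy regression suggests that $K\log p$ should be the right order. Tropp and Gilbert (2007) and Fletcher and Rangan (2012) proved this order for orthogonal matching pursuit with independent designs. Joseph (2013) proved it for correlated Gaussian designs under population conditions that imply the exact recovery condition of Tropp (2004). That condition protects the search against every coefficient vector on the support, so errors in the scores of the true features do no harm. The margin condition concerns a single coefficient vector and gives no such protection. One must control the estimation errors at subsets chosen by looking at those same errors. A union bound over all subsets would require $n\gtrsim K^2$, an order that is unavoidable in some adversarially adaptive models of sparse recovery (Chen et al., 2026). Analyses of forward regression under sparse eigenvalue conditions alone, such as Kozbur (2017), bound the number of false selections but do not exclude them.

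We show that the answer is neither $K\log p$ nor $K^2$. For Gaussian classes under the boundedness conditions of Yang et al. (2023), a margin of order $\sqrt{K/n}\log K$ suffices once $n\gtrsim K\log p$. Our main example shows that this order cannot be lowered when $K$ is large and $n\gtrsim K\log^2K$. In particular, for a small fixed margin and $p\ge 2K$, the search attains the minimax order of sample size if and only if $\log p\gtrsim\log^2K$, provided the bounds admit our examples.

The upper bound comes from a consequence of the conditions that is not apparent in their statement. Bounded increments at all subsets force the partial covariances to be approximately sparse, although no sparsity of the covariance matrix is assumed. The error of a score then splits into order $\log K$ pieces, each controlled by a leave-out argument. In the example, the search biases all these pieces in the same direction.

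Section 2 recalls the algorithm, and Section 3 states the results. Section 4 constructs the example, and Section 5 discusses what remains open. The proofs are in the Supplementary Materials that follow.

## 2. The Greedy Search

We observe $n_0$ and $n_1$ independent samples from $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$ in $\mathbb R^p$. Let $n=n_0+n_1$, and assume $\min(n_0,n_1)\ge \ell n$ for a fixed $\ell\in(0,1/2)$. Put $\delta=\mu_0-\mu_1$, $\beta=\Sigma^{-1}\delta$ and $\mathcal M=\{j:\beta_j\ne0\}$. Let $K=|\mathcal M|$, with $2\le K<p$.

The Mahalanobis distance of a set $S$ of features is $\Delta_S=\delta_S^\top\Sigma_{SS}^{-1}\delta_S$. For $c\notin S$, define
$$
g_c(S)=\delta_c-\Sigma_{cS}\Sigma_{SS}^{-1}\delta_S,\qquad 
\sigma_c^2(S)=\Sigma_{cc}-\Sigma_{cS}\Sigma_{SS}^{-1}\Sigma_{Sc},\qquad 
T_{Sc}=\frac{g_c(S)}{\sigma_c(S)}.
$$
We call $g_c(S)$ the residual and $T_{Sc}$ the score. All three quantities are set to zero when $c\in S$. The increment from adding $c$ is $\theta_{Sc}=\Delta_{S\cup\{c\}}-\Delta_S=T_{Sc}^2$.

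Hats denote the same quantities computed from the difference $\hat\delta$ of the sample means and the pooled covariance $\hat\Sigma$, with divisor $n$. The search starts from $S=\emptyset$ and adds the maximizer of $\hat\theta_{Sc}$ at each step, breaking ties by index. It stops when all remaining increments are below a threshold $\tau$, and returns a set $\widehat{\mathcal M}$. The GS-LDA rule is Fisher's rule on $\widehat{\mathcal M}$.

As in Tropp and Gilbert (2007), we also consider the search run on the true features only, without stopping. Its successive sets
$$
\emptyset=S_0\subset S_1\subset\cdots\subset S_K=\mathcal M
$$
form the *restricted path*. The actual search follows this path until it stops or first selects an irrelevant feature.

## 3. Theoretical Properties

We use the four conditions of Yang et al. (2023), with fixed constants $0<m\le M$, but leave the margin as a free parameter $\gamma>0$.

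**Condition 1.** $\max_j|\delta_j|\le M$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[m,M]$.

**Condition 3.** $m\le\max_{c\in\mathcal M\setminus S}\theta_{Sc}\le M$ for every $S\subsetneq\mathcal M$.

**Condition 4.** $\max_{c\in\mathcal M\setminus S}\theta_{Sc}-\max_{c\notin\mathcal M}\theta_{Sc}\ge\gamma$ for every $S\subsetneq\mathcal M$.

Unless stated otherwise, $C$ is a sufficiently large constant that depends only on $(m,M,\ell)$ and may change between occurrences. Our first result controls the scores along the data-dependent path.

**Theorem 1.** *Assume Conditions 1–4. Let $0<\alpha\le1/2$ and $n\ge C\{K+\log(1/\alpha)\}$. For each $c\le p$, with probability at least $1-\alpha$,*
$$
\max_{0\le k\le K}|\hat T_{S_kc}-T_{S_kc}|\le C\sqrt{K/n}\,\Big\{\log K+\sqrt{\log(1/\alpha)}\Big\}.
$$

For a sequence of sets fixed in advance, Gaussian tail bounds give the order $\sqrt{K(\log K)/n}$. Letting the data choose the sequence therefore costs at most a factor $\sqrt{\log K}$.

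**Theorem 2.** *Assume Conditions 1–4, and let $0<\alpha\le1/2$. If*
$$
\frac{CK\log(p/\alpha)}{n}\le\tau\le\frac m2
\qquad\text{and}\qquad
\gamma\ge C\sqrt{K/n}\,\Big\{\log K+\sqrt{\log(1/\alpha)}\Big\},
$$
*then $P(\widehat{\mathcal M}=\mathcal M)\ge1-\alpha$.*

A valid threshold exists once $n\gtrsim K\log(p/\alpha)$. The required margin does not involve $p$, because Condition 2 allows only $O(K^2)$ features to be serious competitors. On the event in Theorem 2, GS-LDA coincides with the rule of an oracle who knows $\mathcal M$, and so has the same error rate.

Our main result shows that the factor $\log K$ in both theorems is necessary.

**Theorem 3.** *There are absolute constants $m_0,M_0,c_0>0$, and a constant $C_0$ depending only on $\ell$, with the following property. Let $K\ge C_0$, $p>K$ and $n\ge C_0K\log^2K$. There is a model satisfying Conditions 1–4 with $(m,M)=(m_0,M_0)$ and*
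$$
\gamma=c_0\sqrt{K/n}\,\log K
$$
*in which the search, run without stopping, selects a feature outside $\mathcal M$ within its first $K$ steps with probability $1-o(1)$. Here $o(1)\to0$ as $K\to\infty$, uniformly in $n$ and $p$.*

On this event no stopping rule returns $\mathcal M$, so neither cross-validation nor knowledge of $K$ helps. The failure is caused by sampling alone, since the population search succeeds by Condition 4.

For comparison, we record the benchmark for arbitrary procedures. It follows from standard arguments (compare Wainwright, 2009; Kolar and Liu, 2015). We choose $m_0$ and $M_0$ to serve for both Theorem 3 and part (a) below.

**Proposition 1.** *(a) Let $p\ge\max(2K,64)$ and $n\le K\log p$. For every estimator of $\mathcal M$, there is a model satisfying Conditions 1–4 with $(m,M,\gamma)=(m_0,M_0,m_0)$ on which it errs with probability at least $1/2$.*

*(b) Under Conditions 1–4, if $n\ge CK\log p$, the maximizer of $\hat\Delta_S$ over $|S|=K$ equals $\mathcal M$ with probability at least $3/4$.*

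Define the *critical sample size* of a procedure as the least $n^*$ such that, whenever $n\ge n^*$, it returns $\mathcal M$ with probability at least $3/4$ in every model satisfying Conditions 1–4. Let $n_{\rm GS}$ be this size for the greedy search with the best choice of threshold. Let $n_{\rm opt}$ be its minimum over all procedures.

**Corollary 1.** *Fix $m\le m_0$ and $M\ge M_0$. For all sufficiently large $K$, all $p\ge2K$, and all $\gamma$ below a sufficiently small constant,*
$$
n_{\rm GS}\asymp K\log p+\frac{K\log^2K}{\gamma^2},\qquad n_{\rm opt}\asymp K\log p .
$$

With a fixed small margin and $p$ polynomial in $K$, the search thus needs order $\log K$ times as many observations as the best procedure.

## 4. A Least Favorable Model

We now construct the model of Theorem 3. Let $D$ be a large absolute integer, fixed in Section S4. Let $L$ be the largest odd integer with $D^{2L}\le K^{1/4}$, so that $L\asymp\log K$. We specify the centered features $x_i$ and their mean differences $\delta_i$. The variables $u_i,u',u''$ below are standard normal and independent of everything else.

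**The ladder.** Each level $t=1,\dots,L$ has three blocks of $N_t=D^{L+t}$ features. Feature $i$ has a loading $\phi_i\in\mathbb R^L$ and a target $y_i$, given in the table. Every vector $h\in\mathbb R^L$ is extended by $h_{L+1}=0$. We put $\psi_t=1/2$ for odd $t$ and $\psi_t=0$ for even $t$.

| Block at level $t$ | $\phi_i^\top h$ | $y_i$ |
|---|---|---|
| gates $G_t$ | $2h_{t+1}-h_t$ | $1$ |
| edges $E_t$ | $12(h_{t+1}-h_t)$ | $0$ |
| anchors $A_t$ | $h_t/5$ | $\psi_t/5$ |

Let $G$ be the set of all gates, $E$ the set of all edges, and $H$ the whole ladder. For $S\subset H$, define a symmetric matrix $P_S$ and a vector $h^S$ by
$$
h^\top P_Sh=4\sum_{t=1}^LN_t(h_t-h_{t+1})^2+\sum_{i\in S}(\phi_i^\top h)^2-\sum_{i\in G}(\phi_i^\top h)^2, \tag{4.1}
$$
$$
P_Sh^S=\sum_{i\in S}y_i\phi_i-\sum_{i\in G}y_i\phi_i. \tag{4.2}
$$
Section S4 shows that $P_S$ is positive definite. With a latent vector $F\sim N(0,P_\emptyset^{-1})$, set
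$$
x_i=\phi_i^\top F+u_i,\qquad \delta_i=y_i-\phi_i^\top h^\emptyset\qquad(i\in H).
$$

**The two finalists.** Fix a root $r\in A_1$, and put $d=1/2+10\gamma$. Define features $j_1$ and $j_0$ by
$$
x_{j_1}=u'-x_r,\quad \delta_{j_1}=d-\delta_r;\qquad 
x_{j_0}=\tfrac35u'+\tfrac45u''+x_r,\quad \delta_{j_0}=\tfrac35d+\delta_r. \tag{4.3}
$$

**The remaining features.** These are independent with unit variance. A set $B$ of $K-|H|-1$ of them has a mean difference $\delta_*$, a large absolute constant. The others have mean difference zero.

The support turns out to be $\mathcal M=B\cup H\cup\{j_1\}$. Regressing $x_{j_0}$ on $x_{\mathcal M}$ gives the coefficients $3/5$ and $8/5$, so the model violates the exact recovery condition.

The mechanism, proved in Section S5, is as follows. A maximum principle keeps the residual of the root at most $1/10$ for every $S\subset H$. This is just enough for $j_1$ to lead $j_0$ by the margin $\gamma$. The search first selects $B$, which raises the noise level to order $\sqrt{K/n}$. While the gates remain unselected, the edges have large residuals, and the search takes a constant fraction of every edge block. Within a block, it takes the edges with the largest noise.

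Once all gates have been selected, the population residuals of the edges vanish, but the noise of the selected edges stays in the fit. Each level adds order $\sqrt{K/n}$ to the estimated residual of the root. The $L$ contributions have the same sign, and together they put $j_0$ ahead of $j_1$.

## 5. Discussion

For Gaussian classes, we have determined up to constants the margin and the sample size that GS-LDA needs for exact selection under Conditions 1–4. For a fixed margin, the requirement $K^4\log p$ falls to $K\log p+K\log^2K$, and in the setting of Corollary 1 neither term can be removed.

The lower bound is asymptotic and concerns the worst case. Its constants are far too large for the effect to appear in a simulation, and it does not suggest that the search is inefficient in typical applications.

Two assumptions matter in the proof of the upper bound. Normality supplies the independence used in the leave-out argument, and we have not treated other elliptical distributions. The upper bound in Condition 3, which Yang et al. (2023) imposed mainly for convenience, is what makes the partial covariances sparse. We do not know the critical sample size without it.

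## Supplementary Materials

### S1. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a coordinate vector, and $\Sigma_{JJ\cdot S}$ for the conditional covariance of $x_J$ given $x_S$. Subvectors are padded with zeros when necessary.

Let $\Omega=\Sigma_{\mathcal M\mathcal M}^{-1}$. For $S\subset\mathcal M$ and $U=\mathcal M\setminus S$, block inversion gives $g_U(S)=(\Omega_{UU})^{-1}\beta_U$. In particular, $\theta_{\mathcal M\setminus\{j\},j}=\beta_j^2/\Omega_{jj}$. Also $g_c(\mathcal M)=0$ for all $c$. Conditions 2–4 therefore imply, for all $j\in\mathcal M$, all sets $V$, all $S\subset\mathcal M$ and all $c$,
$$
C^{-1}\le|\beta_j|\le C,\qquad \Delta_V\le\beta^\top\Sigma\beta\le CK,\qquad |g_c(S)|\le M. \tag{S.1}
$$
Under Condition 2 alone, for $S\subsetneq\mathcal M$ and $j\notin S$,
$$
\max_{c\in \mathcal M\setminus S}|g_c(S)|\ge m\min_{i\in\mathcal M}|\beta_i|,\qquad 
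\max_c|g_c(S\cup\{j\})|\le\Big(1+\frac Mm\Big)\max_c|g_c(S)|. \tag{S.2}
$$
The first inequality follows from $\|g_U(S)\|\ge m\|\beta_U\|$. The second follows from $g_c(S\cup\{j\})=g_c(S)-\operatorname{cov}(x_c,x_j\mid x_S)\,g_j(S)/\sigma_j^2(S)$.

Put $\omega=1/n_0+1/n_1$. We may write $\hat\delta=\delta+\sqrt\omega\,z$ and $n\hat\Sigma=Z^\top Z$, where $z$ and the $n-2$ rows of $Z$ are independent $N(0,\Sigma)$ vectors. The *data in $S$* are $z_S$ and the columns $Z_S$. Define the noise level by $s^2(S)=\omega+\hat\Delta_S/n$.

**Lemma 1.** *Assume Conditions 2–4.*

*(a) Fix $V$ and $0<\alpha\le 1/2$, with $n\ge C\{|V|+\log(1/\alpha)\}$. With probability at least $1-\alpha$,*
$$
\|\hat\Sigma_{VV}-\Sigma_{VV}\|\le C\sqrt{\{|V|+\log(1/\alpha)\}/n}\le m/2,
$$
*and $s^2(S)\le CK/n$ for all $S\subset V$.*

*(b) Fix disjoint $S$ and $J$ with $|S|+|J|\le n-2$. Given the data in $S$, the vector $\hat g_J(S)$ is $N(g_J(S),s^2(S)\Sigma_{JJ\cdot S})$. The matrix $n\hat\Sigma_{JJ\cdot S}$ is Wishart with scale $\Sigma_{JJ\cdot S}$ and $n-2-|S|$ degrees of freedom.*

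*Proof.* The norm bound is the usual Gaussian covariance bound (Davidson and Szarek, 2001). When it holds, $\hat\Delta_S\le\hat\Delta_V\le4\Delta_V+4\omega z_V^\top\Sigma_{VV}^{-1}z_V$. A chi-squared tail bound and (S.1) finish (a). Part (b) follows from the partitioned Wishart distribution (Muirhead, 1982, Theorem 3.2.10) and the independence of $z$ and $Z$. ∎

### S2. Bounded increments force sparsity

Let $\operatorname{tail}_k(v)$ be the Euclidean norm of $v$ after its $k$ largest entries in modulus are deleted.

**Lemma 2.** *Let $\kappa\ge2$, and let $\Omega$ be a symmetric $K\times K$ matrix with eigenvalues in $[1/\kappa,\kappa]$. Suppose $\|a\|\le\kappa$ and $1/\kappa\le|\beta_j|\le\kappa$ for all $j$. For each index set $U$, put $x^U=(\Omega_{UU})^{-1}a_U$ and $w^U=a-\Omega x^U$. Suppose that $|\beta^\top x^U|\le\kappa$ for all $U$. Then, with $C$ depending only on $\kappa$:*

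*(a) $\operatorname{tail}_k(x^U)\le C/\sqrt{k+1}$ for all $U$ and $k\ge0$.*

*(b) $\operatorname{tail}_k(w^U)\le C/\sqrt k$ for all $U$ and $k\ge1$.*

*(c) Let $\rho=1+\kappa^{-2}$ and $I=\lceil\log_\rho K\rceil$. There are sets $\mathcal D_0,\dots,\mathcal D_I$ such that $\log|\mathcal D_i|\le C\rho^i$ and every vector in $\mathcal D_i$ has norm at most $C\rho^{-i/2}$. Every $x^U$ is a sum $\sum_{i=0}^Id_i$, where $d_i\in\mathcal D_i$ is supported in $U$.*

The proof uses a classical determinantal averaging identity (Leamer and Chamberlain, 1976; Ben-Tal and Teboulle, 1990). The refinement scheme in part (c) is modeled on adaptive Galerkin approximation (Cohen et al., 2001).

*Proof.* (a) The hypotheses pass to principal submatrices, so it suffices to treat $\Omega^{-1}a$. For $\lambda>0$ and $|\mu|\le\lambda$, let $x=x(\lambda,\mu)$ minimize the tilted lasso criterion
$$
\tfrac12x^\top\Omega x-a^\top x+\lambda\sum_j|\beta_jx_j|+\mu\beta^\top x .
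$$
Let $V$ be its support. The optimality conditions are
$$
(a-\Omega x)_j=\lambda|\beta_j|s_j+\mu\beta_j,\qquad |s_j|\le1,\qquad s_j=\operatorname{sign}(x_j)\ \text{ for } j\in V. \tag{S.3}
$$
Since $|\mu|\le\lambda$, we have $(a-\Omega x)_j=\Lambda_jx_j$ on $V$ with $\Lambda_j\ge0$. Hence $x_V=(\Omega_{VV}+\Lambda)^{-1}a_V$, where $\Lambda=\operatorname{diag}(\Lambda_j)$.

Apply the expansion $\det(A+\Lambda)=\sum_{W\subset V}\det(A_{WW})\prod_{j\in V\setminus W}\Lambda_j$ to $A=\Omega_{VV}+a_V\beta_V^\top$ and to $A=\Omega_{VV}$, and subtract. By the matrix determinant lemma,
$$
\beta^\top x=\sum_{W\subset V}\frac{\det(\Omega_{WW})\prod_{j\in V\setminus W}\Lambda_j}{\det(\Omega_{VV}+\Lambda)}\,\beta^\top x^W .
$$
The weights are nonnegative and sum to one, so $|\beta^\top x|\le\kappa$.

Now fix $\lambda$. The minimizer is continuous in $\mu$ by strong convexity. By (S.3), each of its finitely many sign patterns occurs on an interval of values of $\mu$. On that interval $\beta^\top x$ is affine, with slope
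$$
-\beta_V^\top(\Omega_{VV})^{-1}\beta_V\le-|V|/\kappa^3 .
$$
The total decrease over $[-\lambda,\lambda]$ is at most $2\kappa$. Therefore some $\mu$ has $|V|\le\kappa^4/\lambda$.

Let $y_i$ be such a minimizer for $\lambda=2^{-i}$, $i\ge0$. By (S.3), $\|a-\Omega y_i\|_\infty\le2\kappa2^{-i}$, so $y_i\to\Omega^{-1}a$. The difference $v=y_{i+1}-y_i$ has at most $C2^i$ nonzero entries, and
$$
\|v\|^2/\kappa\le v^\top\Omega v\le\|v\|_1\|\Omega v\|_\infty\le C2^{-i/2}\|v\| .
$$
Summing gives $\|\Omega^{-1}a-y_i\|\le C2^{-i/2}$. Since $y_i$ has at most $\kappa^42^i$ nonzero entries, (a) follows for $k\ge\kappa^4$. For smaller $k$, use $\|\Omega^{-1}a\|\le\kappa^2$.

(b) Write $w=w^U$, which vanishes on $U$. For $h>0$, let $J=\{j:h\le|w_j|<2h\}$, and suppose $N=|J|\ge1$. Let $y$ be the restriction of $x^{U\cup J}$ to $J$. Then $y=\Gamma^{-1}w_J$, where the Schur complement $\Gamma$ has eigenvalues in $[1/\kappa,\kappa]$. Thus $w_J^\top y\ge Nh^2/\kappa$ and $\|y\|\le2\kappa h\sqrt N$.

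Separate the $k=\lfloor N/(64\kappa^4)\rfloor$ largest entries of $y$ from the others. By (a),
$$
\frac{Nh^2}{\kappa}\le2h\sqrt k\,\|y\|+2h\sqrt N\operatorname{tail}_k(y)\le\frac{Nh^2}{2\kappa}+Ch .
$$
Hence $N\le C/h$. Summing over $h,2h,4h,\dots$ shows that at most $C/h$ entries have modulus at least $h$. The $j$th largest modulus is therefore at most $C/j$, which gives (b).

(c) Put $k_i=\min(K,\lceil\rho^i\rceil)$. Given $U$, start from $V_0=\emptyset$. Let $J_i$ index the $k_i$ largest entries of $w^{V_i}$ in modulus, with ties broken by index, and set $V_{i+1}=V_i\cup(J_i\cap U)$. Since $k_I=K$, we have $V_{I+1}=U$. The vectors $d_i=x^{V_{i+1}}-x^{V_i}$ are supported in $U$ and sum to $x^U$.

Let $\mathcal D_i$ be the set of values of $d_i$ as $U$ varies. The vector $d_i$ is determined by the answers to $k_0+\dots+k_i\le C\rho^i$ successive questions of the form "is $j$ in $U$?". Hence $\log|\mathcal D_i|\le C\rho^i$.

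For the norm bound, write $\|v\|_\Omega^2=v^\top\Omega v$. In this norm, $x^V$ is the orthogonal projection of $\Omega^{-1}a$ onto the vectors supported in $V$. For $V\subset V'$,
$$
\|x^{V'}-x^V\|_\Omega^2=(w^V_{V'})^\top(\Omega_{V'V'})^{-1}w^V_{V'} .
$$
Let $Q_i=\|x^U-x^{V_i}\|_\Omega^2$. By this identity and (b),
$$
Q_i-Q_{i+1}=\|d_i\|_\Omega^2\ge\kappa^{-1}\big(\|w^{V_i}_U\|^2-C\rho^{-i}\big)\ge\kappa^{-2}Q_i-C\rho^{-i}.
$$
Thus $\rho^{i+1}Q_{i+1}\le(1-\kappa^{-4})\rho^iQ_i+C$. Since $Q_0\le\kappa^3$, we obtain $\|d_i\|_\Omega^2\le Q_i\le C\rho^{-i}$. ∎

### S3. Proofs of Theorems 1 and 2

Put $\hat b(S)=\hat\Sigma_{SS}^{-1}\hat\delta_S$ and $\zeta(S)=\hat\delta-\delta-\hat\Sigma\hat b(S)$.

**Lemma 3.** *Let $n\ge K+2$. For fixed $v\in\mathbb R^p$, $k\le K$ and $y>0$,*
$$
P\Big\{(\Sigma v)_{S_k}=0,\ \ |v^\top\zeta(S_k)|>y\,s(S_k)\sqrt{v^\top\Sigma v}\Big\}\le2e^{-y^2/2}.
$$

*Proof.* Let $W=\{j\in\mathcal M:(\Sigma v)_j=0\}$. The event is empty if $|W|<k$. Otherwise let $S'$ be the set reached after $k$ steps of the search run on $W$ only. If $S_k\subset W$, then $S_k=S'$, because deleting features that have not been selected changes no earlier choice.

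The pair $(z^\top v,Zv)$ is independent of the data in $W$, and those data determine $S'$ and $Z\hat b(S')$. Moreover, $\|Z\hat b(S')\|^2=n\hat\Delta_{S'}$. Given the data in $W$,
$$
v^\top\zeta(S')=\sqrt\omega\,z^\top v-n^{-1}(Zv)^\top Z\hat b(S')
$$
is therefore centered normal with variance $s^2(S')\,v^\top\Sigma v$. ∎

**Proof of Theorem 1.** Fix $c$, and put $a=\Omega\Sigma_{\mathcal Mc}$ and $v^0=e_c-a$. Then $\|a\|\le M/m$ and $(\Sigma v^0)_{\mathcal M}=0$. For $S\subset\mathcal M$, put $U=\mathcal M\setminus S$ and $v=e_c-\Sigma_{SS}^{-1}\Sigma_{Sc}$.

The vector $v-v^0$ is supported in $\mathcal M$ and equals $a$ on $U$. Its image under $\Sigma_{\mathcal M\mathcal M}$ is $(\Sigma v)_{\mathcal M}$, which vanishes on $S$. This image is therefore the vector $x^U$ of Lemma 2. Its entries are the partial covariances of $x_c$ with $x_U$ given $x_S$. Consequently,
$$
v=v^0+\Omega x^U,\qquad g_c(S)=v^\top\delta=v^\top\Sigma\beta=\beta^\top x^U .
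$$
By (S.1), Lemma 2 applies with $\kappa$ depending only on $m$ and $M$.

Since $\hat\delta-\hat\Sigma\hat b(S)$ vanishes on $S$, we have $\hat g_c(S)=v^\top\{\hat\delta-\hat\Sigma\hat b(S)\}$. Lemma 2(c) now gives
$$
\hat g_c(S)-g_c(S)=v^\top\zeta(S)=(v^0)^\top\zeta(S)+\sum_{i=0}^I(\Omega d_i)^\top\zeta(S). \tag{S.4}
$$
Here $(\Sigma\Omega d_i)_S=(d_i)_S=0$, because $d_i$ is supported in $U$.

Apply Lemma 3 for every $k\le K$ to $v^0$ and to all vectors in $\Omega\mathcal D_i$, $i\le I$. For the $i$th family use
$$
y_i^2=2\log\{4(K+1)(I+2)|\mathcal D_i|/\alpha\},
$$
and treat $v^0$ as a family of size one. The total failure probability is at most $\alpha/2$. Also apply Lemma 1(a) to $\mathcal M\cup\{c\}$ at level $\alpha/2$. On the resulting event, (S.4) yields, for every $k$,
$$
|\hat g_c(S_k)-g_c(S_k)|\le C\sqrt{\frac Kn}\sum_{i=0}^I\rho^{-i/2}\Big\{\rho^{i/2}+\sqrt{\log(K/\alpha)}\Big\}
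\le C\sqrt{\frac Kn}\Big\{\log K+\sqrt{\log(1/\alpha)}\Big\}.
$$
Finally, for $c\notin S$, the variance $\hat\sigma_c^2(S)$ is the minimum of $v^\top\hat\Sigma v$ over $v$ supported in $S\cup\{c\}$ with $v_c=1$. By Lemma 1(a), its relative error is at most $C\sqrt{\{K+\log(1/\alpha)\}/n}\le1/2$, uniformly in $S\subset\mathcal M$. Since $|g_c(S)|\le M$, the theorem follows. ∎

**Proof of Theorem 2.** Let $J$ consist of $\mathcal M$ and all $c$ with $\max_{S\subset\mathcal M}\theta_{Sc}>m/4$. For $S\subset\mathcal M$ and $b(S)=\Sigma_{SS}^{-1}\delta_S$,
$$
g_c(S)=\Sigma_{c\mathcal M}\{\beta-b(S)\}_{\mathcal M},\qquad m\|\beta-b(S)\|^2\le\Delta_{\mathcal M}-\Delta_S\le CK .
$$
Each $c\in J\setminus\mathcal M$ therefore has $\|\Sigma_{c\mathcal M}\|^2\ge1/(CK)$. Since $\sum_c\|\Sigma_{c\mathcal M}\|^2\le KM^2$, we obtain $|J|\le CK^2$.

Apply Theorem 1 at level $\alpha/(3|J|)$ to each $c\in J$, and at level $\alpha/(3p)$ to each $c\notin J$. Note that $\gamma\le M$. With the constant in Theorem 2 large enough, we get, for all $k$,
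$$
|\hat\theta_{S_kc}-\theta_{S_kc}|<\min(\gamma,m)/4\quad(c\in J),\qquad \hat\theta_{S_kc}<m/2\quad(c\notin J).
$$
For $k<K$, the best remaining true feature then has an estimated increment above $3m/4>\tau$, and it beats every irrelevant feature. The search thus follows the restricted path to $\mathcal M$.

At $\mathcal M$ all population residuals vanish. Both parts of Lemma 1 and a union bound give $\max_c\hat\theta_{\mathcal Mc}<CK\log(p/\alpha)/n\le\tau$ with probability at least $1-\alpha/3$. The search therefore stops there. ∎

### S4. The example satisfies Conditions 1–4

Let $\|h\|_N^2=\sum_tN_th_t^2$, and note that $\sum_tN_th_{t+1}^2\le\|h\|_N^2/D$. For $D\ge200$,
$$
h^\top P_Sh\ge h^\top P_\emptyset h\ge\{4(1-D^{-1/2})^2-(1+2D^{-1/2})^2\}\|h\|_N^2\ge\|h\|_N^2 . \tag{S.5}
$$
Also $\sum_{i\in H}(\phi_i^\top h)^2\le C\|h\|_N^2$ with $C$ absolute. The eigenvalues of $\Sigma_{HH}$ thus lie in $[1,C]$. The change of variables (4.3) and its inverse have bounded norms, so Condition 2 holds with absolute constants.

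For $S\subset H$ and $i\in H\setminus S$, the Woodbury identity shows that the regression coefficient of $x_i$ on $x_j$, $j\in S$, is $\phi_i^\top P_S^{-1}\phi_j$. Since $\sum_{j\in S}\phi_j\delta_j=P_S(h^S-h^\emptyset)$, it follows that
$$
g_i(S)=y_i-\phi_i^\top h^S,\qquad \sigma_i^2(S)=1+\phi_i^\top P_S^{-1}\phi_i=1+O(1/N_1). \tag{S.6}
$$
Similarly, $(\Sigma_{HH}^{-1}\delta_H)_i=y_i-\phi_i^\top h^H$.

For $S\subset H$, let $\pi_t$ be the fraction of $G_t$ *outside* $S$. Let $q_t$ and $\nu_t$ be the fractions of $E_t$ and $A_t$ *inside* $S$, and put $w_t=4+144q_t$.

**Lemma 4.** *Let $\varepsilon=10^{-6}$. If $D$ is a large enough absolute constant, then for every $S\subset H$ the vector $h=h^S$ satisfies the following.*

*(a) $-\varepsilon\le h_t\le1$ for all $t$, and $h_1\ge0$.*

*(b) If $\pi_t=\nu_t=0$ for all $t\ge l$, then $|h_l|\le\varepsilon$.*

*(c) If $S\supset G$, then $0\le h_t\le1/2$ for all $t$.*

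*(d) $|w_t(h_t-h_{t+1})-\pi_t(1+h_t-2h_{t+1})-\nu_t(\psi_t-h_t)/25|\le\varepsilon$ for all $t$.*

*Proof.* Level $t$ contributes $N_t(a_th_t^2-2b_th_th_{t+1}+b'_th_{t+1}^2)$ to (4.1), where
$$
a_t=w_t-\pi_t+\nu_t/25,\qquad b_t=w_t-2\pi_t,\qquad b'_t=w_t-4\pi_t .
$$
Here $a_t\ge3$, $0<b_t\le\min(a_t,148)$ and $b'_t\ge0$. Thus $P_S$ is positive definite with nonpositive off-diagonal entries, and so its inverse is entrywise nonnegative.

Fix $l\le L$, and let $f=P_S^{-1}e_l\ge0$. For $t>l$, row $t$ of $P_Sf=e_l$ gives
$$
a_tf_t-b_tf_{t+1}\le148f_{t-1}/D .
$$
Backward induction from $f_{L+1}=0$ yields $f_{t+1}\le f_t/2$ for all $t\ge l$. By (S.5), $\|f\|_N^2\le f_l\le N_l^{-1/2}\|f\|_N$, so also $f_t\le(N_tN_l)^{-1/2}$ for all $t$.

Put $\lambda_t=N_t\pi_t(f_t-2f_{t+1})$ and $\lambda'_t=N_t\nu_tf_t/25$. Multiplying (4.2) by $f^\top$, and expanding $1=f^\top P_S\mathbf 1$, we obtain
$$
h_l=\sum_t(\lambda_t+\psi_t\lambda'_t),\qquad \sum_t(\lambda_t+\lambda'_t)=1-N_Lb_Lf_L\le1 .
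$$
All $\lambda'_t$ are nonnegative, and so are the $\lambda_t$ with $t\ge l$. For the other terms,
$$
\sum_{t<l}(|\lambda_t|+\lambda'_t)\le C\sum_{t<l}(N_t/N_l)^{1/2}\le CD^{-1/2},
$$
with $C$ independent of $D$. This sum is empty when $l=1$. Parts (a) and (b) follow. If $S\supset G$, all $\lambda_t$ vanish, which gives (c).

For (d), divide row $t$ of (4.2) by $N_t$. The terms from level $t$ are those displayed in (d). By (a), the terms from level $t-1$ are $O(1/D)$. ∎

We fix such a $D$, take $K$ large, and suppose for now that $\gamma\le10^{-3}$.

**The support.** Let $h=h^H$ and $\eta=1/3701$. Lemma 4(d) gives
$$
|3700(h_t-h_{t+1})-(\psi_t-h_t)|\le25\varepsilon, \tag{S.7}
$$
or equivalently $|h_t-(1-\eta)h_{t+1}-\eta\psi_t|\le25\eta\varepsilon$. By Lemma 4(c), we get $h_t\ge\eta/3$ for odd $t$ and $h_t\le1/2-\eta/3$ for even $t$. The latter bound also holds for $t=L+1$. A second use of the recursion gives $|\psi_t-h_t|\ge\eta/4$ and $h_t\ge\eta/4$ for all $t\le L$.

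The quantity $|y_i-\phi_i^\top h|$ is therefore at least $\eta/20$ for anchors. For gates it equals $1+h_t-2h_{t+1}\ge\eta/4$. For edges it is at least $12(\eta/4-25\varepsilon)/3700>0$, by (S.7).

Adding $j_1$ gives $\beta_{j_1}=d$, increases the positive coefficient of $r$ by $d$, and changes no other coefficient. Moreover,
$$
x_{j_0}=\tfrac35x_{j_1}+\tfrac85x_r+\tfrac45u'',\qquad \delta_{j_0}=\tfrac35\delta_{j_1}+\tfrac85\delta_r, \tag{S.8}
$$
so $\beta_{j_0}=0$. Hence $\mathcal M=B\cup H\cup\{j_1\}$, and $\min_{j\in\mathcal M}|\beta_j|$ is bounded below by a positive absolute constant.

**Conditions 1 and 3.** The features in $B$ affect no other population residual. For $S\subset B\cup H$, (S.6) and Lemma 4(a) bound all residuals in $H$, and give
$$
|g_r(S)|\le\tfrac1{10},\qquad g_{j_1}(S)=d-g_r(S),\qquad g_{j_0}(S)=\tfrac35d+g_r(S). \tag{S.9}
$$
Both finalists then have conditional variance $1+\sigma_r^2(S)\le3$. The second part of (S.2), applied to the features outside $B$, extends boundedness to sets containing $j_1$.

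Thus, for $S\subset\mathcal M$, all scores outside $B$ are bounded in modulus by an absolute constant. We take $\delta_*$ to be this constant plus one. Condition 1 and the upper bound in Condition 3 follow. The first part of (S.2) gives the lower bound. This fixes absolute constants $m_0$ and $M_0$.

**Condition 4.** Only $j_0$ can have a nonzero increment outside $\mathcal M$. If $j_1\notin S$, then (S.9) gives
$$
\theta_{Sj_1}-\theta_{Sj_0}=\frac{\{\frac25d-2g_r(S)\}\cdot\frac85d}{1+\sigma_r^2(S)}\ge\frac{4\gamma\cdot\frac45}{3}\ge\gamma .
$$
If $j_1\in S$, then (S.8) and $\sigma_r^2(S)\le2$ give
$$
\theta_{Sj_0}=\frac{g_r(S)^2}{\sigma_r^2(S)+1/4}\le\tfrac89\theta_{Sr},
$$
so the margin at $S$ is at least $m_0/9$. Condition 4 thus holds when $\gamma\le\min(10^{-3},m_0/9)$. In Theorem 3 we have $\gamma\le c_0/\sqrt{C_0}$, so this is ensured by taking $C_0$ large.

### S5. Proof of Theorem 3

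Below, "with high probability" and $o(1)$ refer to $K\to\infty$, uniformly in $n$, $p$ and the level $t$.

*Step 1: the order of selection.* Apply Theorem 1 with $\alpha=K^{-2}$ to every $j\in\mathcal M$. For large $C_0$, with probability at least $1-1/K$,
$$
|\hat T_{S_kj}-T_{S_kj}|\le0.005\qquad(k\le K,\ j\in\mathcal M). \tag{S.10}
$$
We work on this event. By the choice of $\delta_*$, the restricted path begins with all of $B$.

Consider a later set $B\cup S$ on the path, with $S\subset G\cup E$, and write $h=h^S$. By (S.6), each estimated score in the ladder is within $0.01$ of the population residual. The residuals of unselected gates and edges at level $t$ are
$$
g^G_t=1+h_t-2h_{t+1},\qquad g^E_t=12(h_t-h_{t+1}).
$$
Lemma 4(d) gives
$$
|g^E_t-12\pi_tg^G_t/w_t|\le3\varepsilon,\qquad |(1-\pi_t/w_t)g^G_t-(1-h_{t+1})|\le\varepsilon/4 . \tag{S.11}
$$
Since $3/4\le1-\pi_t/w_t\le1$, Lemma 4(a) implies $-\varepsilon\le g^G_t\le1.4$ and $g^E_t\ge-6\varepsilon$.

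Suppose some gate remains, and let $t$ be the largest level that contains one. By Lemma 4(b), $|h_{t+1}|\le\varepsilon$, so $g^G_t\ge1-2\varepsilon$. Anchor residuals are at most $0.2$ in modulus, and $|T_{Sj_1}|\le0.61$. The next feature selected is therefore a gate or an edge, with residual at least $0.97$. By induction, only gates and edges are selected until all gates have been taken.

Two bounds hold during this phase.

- Just before an edge of level $t$ is selected, (S.11) gives $0.97\le16.8/w_t+3\varepsilon$. Hence $w_t<18$, and for large $K$ the fraction $q_t$ never exceeds $1/10$.
- Just before the first gate of level $t$ is selected, $\pi_t=1$ and $g^G_t\ge0.97$. If $q_t\le1/100$, then $g^E_t\ge2g^G_t-3\varepsilon$, and a remaining edge would have won. Hence $q_t>1/100$.

Let $B\cup S^*$ be the set reached when the last gate is selected. Then $S^*=G\cup\bigcup_tE_t^*$, where $E_t^*\subset E_t$ and
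$$
1/100\le q_t=|E_t^*|/N_t\le1/10\qquad(1\le t\le L). \tag{S.12}
$$
By (4.2), $h^{S^*}=0$. The remaining ladder residuals are thus at most $1/10$ in modulus, with $g_r(S^*)=1/10$. On the other hand, $T_{S^*j_1}\ge0.4/\sqrt3>0.2$. So $j_1$ has the largest estimated increment in $\mathcal M$, and its estimated score is positive. It suffices to prove that, with high probability,
$$
\hat T_{B\cup S^*,j_0}>\hat T_{B\cup S^*,j_1}. \tag{S.13}
$$
The actual search then leaves $\mathcal M$ at this step, if it has not done so earlier.

*Step 2: linearizing the noise.* Let $R=H\cup\{j_0,j_1\}$, so that $|R|=O(K^{1/4})$, and put $s=s(B)$. The first $|B|$ estimated increments sum to $\hat\Delta_B$. Thus (S.10) gives $K/(4n)\le s^2\le CK/n\le1$.

By Lemma 1(b), $\hat g_R(B)=\delta_R+s\xi$ with $\xi\sim N(0,\Sigma_{RR})$. Put $n'=n-2-|B|$. With high probability, $(n/n')\hat\Sigma_{RR\cdot B}$ is within $C\sqrt{|R|/n}$ of $\Sigma_{RR}$ in operator norm, and $\|\hat g_R(B)\|\le C\sqrt{|R|}$.

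Scores at $B\cup S$ can be computed from $\hat g_R(B)$ and $\hat\Sigma_{RR\cdot B}$ by partialling out $S$. On well-conditioned matrices, regression vectors and conditional variances are Lipschitz in operator norm, with constants free of the dimension. Hence, uniformly in $S\subset H$ and $j\in R\setminus S$,
$$
\sqrt{n'/n}\;\hat T_{B\cup S,j}=\frac{g_j(S)+s\,\xi_j(S)}{\sigma_j(S)}+O\Big(\frac{|R|}{\sqrt n}\Big),\qquad \xi_j(S)=\xi_j-\Sigma_{jS}\Sigma_{SS}^{-1}\xi_S . \tag{S.14}
$$
The remainder is $O(sK^{-1/4})=o(s)$.

Represent $\xi$ as in Section 4, so that $\xi_i=\phi_i^\top F+u_i$ on $H$. Within a block of level $t$, the first term is common to all features and has variance $O(1/N_t)$. Since $\sum_t1/N_t\to0$, Chebyshev's inequality gives, with high probability and simultaneously for all blocks,
$$
\bar\xi=o(1),\qquad N_t^{-1}\sum_i|\xi_i-\bar\xi|=\sqrt{2/\pi}+o(1)\ge3/4 . \tag{S.15}
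$$
Here the average $\bar\xi$ and the sum are over the block.

*Step 3: each level is biased.* Two unselected edges of the same level have the same residual, conditional variance and regression vector. A selected edge has a positive estimated score at the time of its selection. Therefore (S.14) implies
$$
\xi_i\ge\xi_{i'}-o(1)\qquad(i\in E_t^*,\ i'\in E_t\setminus E_t^*).
$$
Let $\vartheta=\min_{i\in E_t^*}\xi_i$. Since $q_t\le1/2$,
$$
\frac1{N_t}\sum_{i\in E_t^*}\xi_i
=q_t\bar\xi+\frac1{N_t}\sum_{i\in E_t}\big(1\{i\in E_t^*\}-q_t\big)(\xi_i-\vartheta)
\ge\frac{q_t}{N_t}\sum_{i\in E_t}|\xi_i-\vartheta|-o(1).
$$
By the triangle inequality, $\sum_i|\xi_i-\vartheta|\ge\frac12\sum_i|\xi_i-\bar\xi|$. With (S.12) and (S.15), this gives
$$
\frac1{N_t}\sum_{i\in E_t^*}\xi_i\ge\frac3{800}-o(1)\ge\frac1{300}\qquad(1\le t\le L). \tag{S.16}
$$

*Step 4: the biases add up.* At $S^*$, the form (4.1) is $\sum_tN_tw_t(h_t-h_{t+1})^2$, with $4\le w_t\le20$. Hence $f=P_{S^*}^{-1}e_1$ satisfies $f_t-f_{t+1}=1/(N_tw_t)$ and $0\le f_t\le1/N_t$. The regression coefficient of $x_r$ on $x_i$ is $\phi_i^\top f/5$, so
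$$
\xi_r(S^*)=\xi_r+\sum_{t=1}^L\frac{12}{5w_tN_t}\sum_{i\in E_t^*}\xi_i+\sum_{t=1}^L\frac{f_t-2f_{t+1}}5\sum_{i\in G_t}\xi_i .
$$
The first term is $O_P(1)$. The second is at least $L/2500$ by (S.16), and the third is $o(L)$ by (S.15). Thus $\xi_r(S^*)\ge L/3000$ with high probability.

The finalists have the same denominator in (S.14), and it is at most $\sqrt3$. By (4.3) and (S.9), the numerator of $j_0$ minus that of $j_1$ is
$$
-4\gamma+s\{2\xi_r(S^*)-\tfrac25u'+\tfrac45u''\}\ge-4\gamma+sL/2000
$$
with high probability. Since $s\ge\frac12\sqrt{K/n}$ and $L\asymp\log K$, a small absolute $c_0$ ensures $4\gamma\le sL/4000$. The difference then dominates the $o(s)$ remainders, which proves (S.13). ∎

### S6. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** (a) Let $B=\{1,\dots,K-1\}$, $\mu_1=0$, $\mu_0=\mathbf 1_B$ and $a=\mathbf 1_B/\{2(K-1)\}$. The reference model has $\Sigma=I$. For $j\ge K$, model $j$ has the same means, but its centered $j$th feature is $a^\top x_B+u_j$.

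In model $j$, the eigenvalues of $\Sigma$ lie in $[4/9,4]$, and $\beta=\mathbf 1_B+a/2-e_j/2$. So $\mathcal M=B\cup\{j\}$. All residuals have modulus at most one when $S\subset B$, and (S.2) then gives Condition 3 with absolute constants. Irrelevant features have zero increments, so Condition 4 holds with $\gamma=m_0$.

The Kullback–Leibler divergence of the sample under model $j$ from the reference is $n\|a\|^2/2=n/\{8(K-1)\}\le(\log p)/4$. By Fano's inequality, the average probability of identifying $j$ is at most
$$
\frac{(\log p)/4+\log2}{\log(p/2)}\le\frac12 .
$$

(b) Apply Lemma 1(a) with $\alpha=p^{-3K}$ to all sets of size at most $2K$. There are at most $p^{2k}$ sets $S$ with $|S|=K$ and $|\mathcal M\setminus S|=k\ge1$. By Lemma 1(b) and chi-squared tail bounds, with overall probability at least $3/4$, all these sets satisfy
$$
\|\hat g_{\mathcal M\setminus S}(S)-g_{\mathcal M\setminus S}(S)\|^2+\|\hat g_{S\setminus\mathcal M}(\mathcal M)\|^2\le CkK(\log p)/n .
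$$
For $J=\mathcal M\setminus S$ we have $g_J(S)=\Sigma_{JJ\cdot S}\beta_J$, whose squared norm is at least $k/C$ by (S.1). Now use the general identity $\hat\Delta_{S\cup J}-\hat\Delta_S=\hat g_J(S)^\top\hat\Sigma_{JJ\cdot S}^{-1}\hat g_J(S)$ twice:
$$
\hat\Delta_{\mathcal M}-\hat\Delta_S=(\hat\Delta_{S\cup\mathcal M}-\hat\Delta_S)-(\hat\Delta_{S\cup\mathcal M}-\hat\Delta_{\mathcal M})\ge k/C-CkK(\log p)/n .
$$
This is positive when $n/(K\log p)$ is large enough. ∎

**Proof of Corollary 1.** Proposition 1 gives $n_{\rm opt}\asymp K\log p$, and hence $n_{\rm GS}\gtrsim K\log p$. Theorem 2 with $\tau=m/2$ and $\alpha=1/4$ gives the upper bound on $n_{\rm GS}$.

For the remaining lower bound, take $n=\lfloor c_0^2K\log^2K/\gamma^2\rfloor$. For small $\gamma$, this is at least $C_0K\log^2K$. The model of Theorem 3 then has margin at least $\gamma$, and for large $K$ the search fails on it with probability above $1/4$, whatever the threshold. Hence $n_{\rm GS}>n$. ∎
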